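# Adaptive Filtering of a Superposition of Random Signals of Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Gaussian signal is observed in white noise of variance $1/n$. The signal is a sum of arbitrarily many independent components whose amplitudes and degrees of smoothness are unknown. We prove that the minimax excess of the risk over that of the Wiener filter is $(\gamma+o(1))n^{-1}\log n$, find the constant $\gamma$, and construct an adaptive filter that attains it. If the sum has smoothness $\beta$, then $\gamma=\frac{4}{\pi^2}\log\sec\frac{\pi}{8\beta+4}$.

## 1. INTRODUCTION

Suppose that a random signal $\theta=(\theta_1,\theta_2,\ldots)\in\ell_2$ is to be recovered from the observations

$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i=1,2,\ldots,\tag{1}$$

where the $\xi_i$ are standard Gaussian variables, independent of each other and of $\theta$, and $n\to\infty$.

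Belitser and Enikeeva [1] studied signals of smoothness $\beta$, that is, signals with independent coordinates $\theta_i\sim\mathcal N(0,i^{-(2\beta+1)})$. They estimated $\beta$ by marginal likelihood and substituted the estimate into the Wiener filter. Their theorem states that the resulting risk is equivalent to the oracle risk, which is of order $n^{-2\beta/(2\beta+1)}$.

This family of signals is not closed under addition. A sum of independent signals of this kind, taken with arbitrary amplitudes, has the spectrum

$$\mathbf E\theta_i^2=\tau_i^2(G)=\int i^{-(2b+1)}\,G(db),\tag{2}$$

where $G$ is a finite measure on $(0,\infty)$. We ask how much is lost when the whole measure $G$ is unknown. The loss is measured by the regret, which is the difference between the risk of a filter and the risk of the Wiener filter that knows $G$.

Estimating one smoothness parameter is not enough: already with two components, the regret of such a filter can be nearly of the order of the oracle risk. Nevertheless, the optimal regret is almost parametric. Over all superpositions whose spectrum is within a fixed factor of $i^{-(2\beta+1)}$, it equals

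$$\Bigl(\frac4{\pi^2}\log\sec\frac{\pi}{8\beta+4}+o(1)\Bigr)\frac{\log n}{n}.\tag{3}$$

We also find the constant when the smoothness is only known to lie in an interval. One filter attains all these constants simultaneously.

For nonrandom signals, the exact minimax risk was found by Pinsker [2]. The blockwise methods of [3, 4] attain it adaptively, and oracle inequalities with a factor $1+o(1)$ hold for monotone filters [4]. Convergence rates for the marginal likelihood method were obtained in [5, 6].

The results closest to ours are the additive oracle inequalities for ordered smoothers [7–9]. The strongest of them, due to Bellec and Yang [9], gives a remainder $C(1+\log M)/n$ for a union of $M$ totally ordered families. The Wiener filters for (2) form an infinite-dimensional family that is not ordered. Since the $\epsilon$-entropy of bounded Laplace transforms on a compact subinterval of $(0,\infty)$ is of order $\log^2(1/\epsilon)$ [10], discretizing this family suggests a remainder $n^{-1}\log^2n$, which is larger than (3). Logarithmic regret bounds, up to constant factors, are known for Robbins' problem with identically distributed coordinates [11]. Finite sums of fractional processes were studied in [12, 13], where the questions are equivalence of measures and parameter estimation. To our knowledge, neither the order nor the constant in (3) was known.

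The proof uses several classical ideas. Exact constants at the rate $n^{-1}\log n$ are familiar from the estimation of analytic functions [14]. The connection between widths of analytic classes and Green potentials goes back to work on Kolmogorov's entropy problem; see [15], and [16] for potentials with an external field. Distances between power functions are computed from Cauchy determinants, as in the proof of the Müntz theorem [17]. The difficulty specific to filtering is that errors in the spectrum matter only at frequencies where the noise dominates. It is therefore not enough to count the estimable parameters. An exact trace identity, (21) below, determines what fraction of each parameter has to be paid for.

## 2. MAIN RESULTS

### 2.1. Statement of the Problem and Notation

Let the $\theta_i\sim\mathcal N(0,\tau_i^2(G))$ be independent. Put

$$Y_i=\sqrt n\,X_i,\qquad s(x)=n\int x^{-(2b+1)}G(db)\quad(x\ge1),\qquad v_i=1+s(i),\qquad \zeta_i=Y_i^2/v_i .$$

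The $\zeta_i$ are independent $\chi^2_1$ variables. The Wiener filter is $\widehat\theta_i(G)=(1-1/v_i)X_i$, and the regret of an estimator $\widehat\theta$ is

$$\Delta(\widehat\theta,G)=\mathbf E\|\widehat\theta-\theta\|^2-\mathbf E\|\widehat\theta(G)-\theta\|^2=\mathbf E\|\widehat\theta-\widehat\theta(G)\|^2 .$$

Every estimator can almost surely be written as $\widehat\theta_i=(1-\widehat h_i)X_i$ with $\widehat h_i=\widehat h_i(X)$. Then

$$n\Delta(\widehat\theta,G)=\sum_{i=1}^\infty\mathbf E\,Y_i^2(\widehat h_i-1/v_i)^2.\tag{4}$$

We first show that no filter based on a single power law has a small regret. This includes the filter of [1].

**Proposition.** *Let $G=\delta_\beta+c_0\delta_{\beta+d}$, where $\beta,c_0>0$ and $0<d<1/4$. If $\widehat h_i=(1+\widehat Ai^{-\widehat u})^{-1}$ for some statistics $\widehat A>0$ and $\widehat u$, then for large $n$*

$$\Delta(\widehat\theta,G)\ge c\,n^{-(2\beta+4d)/(2\beta+1)},\qquad c=c(G)>0 .$$

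**Proof.** Let $K_0=n^{1/(2\beta+1)}$ and $K_0\le m\le2K_0$. The values $s(m)$, $s(2m)$, $s(4m)$ are bounded away from zero and infinity, and

$$\log s(m)-2\log s(2m)+\log s(4m)\sim c_0(1-4^{-d})^2m^{-2d}.$$

For a power function this second difference vanishes. Hence $|\widehat h_i-1/v_i|\ge cK_0^{-2d}$ for at least one $i\in\{m,2m,4m\}$. By (4),

$$3n\Delta\ge cK_0^{-4d}\sum_m\mathbf E\min(Y_m^2,Y_{2m}^2,Y_{4m}^2)\ge c'K_0^{1-4d}.\qquad\triangle$$

For $0<\alpha\le\beta<\infty$ and $Q>1$, let $\mathcal G=\mathcal G(\alpha,\beta,Q)$ be the class of all measures $G$ such that

$$Q^{-1}i^{-(2\beta+1)}\le\tau_i^2(G)\le Q\,i^{-(2\alpha+1)},\qquad i\in\mathbb N.\tag{5}$$

Write $p=2\alpha+1$ and $\bar p=2\beta+1$. Below, $c$ and $C$ are positive constants independent of $n$ and of $G\in\mathcal G$, and $n$ is large.

A measure $G\in\mathcal G$ has mass at most $Q$ and is supported on $[\alpha,\infty)$. The function $\log s$ is convex in $\log x$. Its slope satisfies $-xs'(x)/s(x)\ge p$, and for $x\ge2$ also $-xs'(x)/s(x)\le\log_2(s(1)/s(2))\le C$. Define the *cutoff frequency* $K$ by $s(K)=1$. Then

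$$cn^{1/\bar p}\le K\le Cn^{1/p},\qquad s(x)\ge K/x\ \ (x\le K),\qquad s(x)\le K/x\ \ (x\ge K).\tag{6}$$

For $0<a\le\ell<1$, define

$$J(a,\ell)=\frac2{\pi^2}\int_0^a\operatorname{arcosh}\frac{\cos(\pi y/2)}{\cos(\pi\ell/2)}\,dy,\tag{7}$$

and put

$$\gamma(\alpha,\beta)=\max_{p\le q\le\bar p}2J\Bigl(\frac1{2q},\,1-\frac{2p-1}{2q}\Bigr).\tag{8}$$

The function $\gamma$ is continuous.

We use the space $\mathcal L_2=\mathcal L_2(0,\infty)$ and write $\mathbf 1_i$ for the indicator of $[i,i+1)$. Given $\varkappa,r>0$, put

$$w(x)=1+(\varkappa/x)^r,\qquad \phi_y(x)=x^{-1/2}\frac{(x/\varkappa)^{ry}}{1+(x/\varkappa)^r},\quad 0<y<1.\tag{9}$$

The functions $\phi_y\in\mathcal L_2$ are weighted power laws:

$$\frac{x^{-u}}{w(x)}=\varkappa^{1/2-u}\phi_y(x),\qquad y=1-\frac{2u-1}{2r}.\tag{10}$$

### 2.2. Empirical Bayes Approach

Fix $\varepsilon\in(0,1]$ and put $\lambda=\log\log n$. We first construct a filter for a trial cutoff $\varkappa\in[\log n,n)$. Let

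$$q=\frac{\log n}{\log\varkappa},\qquad r=q+3\varepsilon,\qquad N=r\log\varkappa,\qquad a=1-\frac{2q-1}{2r}.$$

*High frequencies.* For each integer $m\ge0$ with $p_m=1+m\varepsilon\le q$, put $\ell_m=1-(2p_m-1)/(2r)$. Lemma 1 below assigns to $(a,\ell_m,N)$ a finite set of nodes $y_j$. Let $P_m$ be the orthogonal projection onto the span of the functions $\phi_{y_j}$, and let $H^m_{ij}=\langle P_m\mathbf 1_i,\mathbf 1_j\rangle$. On the set $I=\{i:\varkappa/\lambda^3<i\le n^2\}$, define

$$\widehat v_i^{\,m}=1+w(i)\sum_{j\le n^2,\ j\ne i}H^m_{ij}\,\frac{Y_j^2-1}{w(j)}.\tag{11}$$

Let $\widehat m$ minimize the cross-validation criterion $\sum_{i\in I}(Y_i^2-\widehat v_i^{\,m})^2$, and put $\widehat v_i=\widehat v_i^{\,\widehat m}$.

*Low frequencies.* For $\sqrt\varkappa<i\le\varkappa/\lambda^3$, put $\widehat v_i=\sum_{|j-i|\le i/4}c_{ij}Y_j^2$. The weights minimize $\sum_jc_{ij}^2$ subject to $\sum_jc_{ij}F(j)=F(i)$ for all polynomials $F$ of degree less than $d_n=\lceil3\log_2n\rceil$.

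The filter $\widehat\theta^{\varkappa}$ is given by

$$\widehat h_i=\begin{cases}0,&i\le\sqrt\varkappa,\\ 1/\max(\widehat v_i,1),&\sqrt\varkappa<i\le n^2,\\ 1,&i>n^2.\end{cases}\tag{12}$$

*Choice of the cutoff.* Let $\widehat K$ be the least power of two $t\in[\log^2n,\,n/\log n]$ such that $\sum_{t<i\le2t}Y_i^2\le2t$. If there is none, put $\widehat K=n/\log n$. The final estimator interpolates between two neighboring trial cutoffs:

$$\widetilde\theta^{\,\varepsilon}=\sum_{l\in\mathbb Z}\omega_l(\widehat K)\,\widehat\theta^{\lambda^l},\qquad \omega_l(t)=\Bigl(1-\Bigl|l-\frac{\log t}{\log\lambda}\Bigr|\Bigr)_+ .\tag{13}$$

It does not involve $\alpha$, $\beta$, or $Q$.

### 2.3. Main Result

**Theorem.** *For all $0<\alpha\le\beta<\infty$ and $Q>1$,*

$$\lim_{n\to\infty}\frac n{\log n}\,\inf_{\widehat\theta}\sup_{G\in\mathcal G(\alpha,\beta,Q)}\Delta(\widehat\theta,G)=\gamma(\alpha,\beta),$$

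*where the infimum is over all estimators. In particular,*

$$\gamma(\beta,\beta)=\frac4{\pi^2}\log\sec\frac\pi{8\beta+4}.$$

*There is a sequence $\varepsilon_n\to0$ such that the estimator $\widetilde\theta^{\,\varepsilon_n}$ attains this limit for all $\alpha$, $\beta$, and $Q$ simultaneously.*

*Remark 1.* Let $G\neq0$ be any finite measure with $\beta=\min\operatorname{supp}G>0$. For each $\beta'>\beta$, it belongs to some class $\mathcal G(\beta,\beta',Q)$. Hence the regret of $\widetilde\theta^{\,\varepsilon_n}$ at $G$ is at most (3).

*Remark 2.* The function maximized in (8) has a positive right derivative at $q=p$ and tends to zero as $q\to\infty$. Therefore $\gamma(\alpha,\beta)>\gamma(\alpha,\alpha)$ for $\beta>\alpha$, and $\gamma(\alpha,\beta)$ does not depend on $\beta$ once $\beta$ is large. Thus, for $\beta>\alpha$, the least favorable signals constructed below are not the roughest ones. They consist of a smoother main component and many weak components, some of which are rough.

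**Proof.** The formula for $\gamma(\beta,\beta)$ follows from the last assertion of Lemma 1.

*Lower bound.* Fix $q\in[p,\bar p]$. In (9), take $r=q$ and $\varkappa=n^{1/q}$, so that $w(x)=1+nx^{-q}$. Let $a=1/(2q)$, $\ell=1-(2p-1)/(2q)$, and $0<\varepsilon<a$. Take the nodes of Lemma 1 with $N=(1-\varepsilon)\log n$ and discard those smaller than $\varepsilon$. The remaining nodes $y_1,\ldots,y_k$ satisfy

$$k\le C\log n,\qquad\sum_jy_j\ge(J(a,\ell)-C\varepsilon)\log n,\tag{14}$$

with $C$ independent of $\varepsilon$. Put $u_j=q+1/2-qy_j\ge p$ and $c_j=\min(1,\varkappa^{u_j-q})$. By (10),

$$\psi_j(x):=\frac{nc_jx^{-u_j}}{w(x)}=n^{\min(y_j,a)}\phi_{y_j}(x).$$

Consider the spectra

$$\tau_i^2=i^{-q}+\sum_{j=1}^kt_jc_j\,i^{-u_j},\qquad t\in[0,\sigma]^k,\quad\sigma=n^{-\varepsilon^2/2}.$$

They satisfy (5) as soon as $1+k\sigma\le Q$. Write $\psi=(\psi_1,\ldots,\psi_k)^T$. Since $0<\psi_j\le1$ on $[1,\infty)$, we have $v_i=w(i)(1+t^T\psi(i))=w(i)(1+o(1))$ uniformly in $i$ and $t$.

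We need some properties of the matrix $\Gamma=\sum_i\psi(i)\psi(i)^T$. By (19) and (20), the distance from $\psi_j$ to the span of the other $\psi_l$ is at least $cn^{\varepsilon\min(y_j,a)}\ge cn^{\varepsilon^2}$. Hence

$$\Bigl\|\sum_jz_j\psi_j\Bigr\|\ge cn^{\varepsilon^2}\max_j|z_j|,\qquad z\in\mathbb R^k.$$

Let $\bar\psi_j=\sum_{i\ge1}\psi_j(i)\mathbf 1_i$. We have $\psi_j\le x^{\varepsilon-1/2}$ on $(0,1)$ and $|\psi_j'|\le C/x$ on $[1,\infty)$, so $\|\bar\psi_j-\psi_j\|\le C(\varepsilon)$. The matrix $\Gamma$ is the Gram matrix of the $\bar\psi_j$. Denote by $P$ and $\bar P$ the projections onto the spans of the $\psi_j$ and of the $\bar\psi_j$. The last two estimates give

$$\lambda_{\min}(\Gamma)\ge cn^{2\varepsilon^2}/k,\qquad\|\bar P-P\|=O(kn^{-\varepsilon^2}).$$

Put $H_i=\psi(i)^T\Gamma^{-1}\psi(i)=\langle\bar P\mathbf 1_i,\mathbf 1_i\rangle$. By (22), $H_i\to0$ uniformly in $i\ge\log n$. The step function $\sum_i\mathbf 1_i/w(i)$ differs from $1/w$ by at most $q/\varkappa$. Also, $\sum_iH_i=k$, and $1/w(i)\to0$ uniformly in $i<\log n$. Therefore (21) gives

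$$\sum_{i\ge\log n}\frac{H_i}{w(i)}=\sum_jy_j+o(k).\tag{15}$$

Now let the $t_j$ be independent with density $(2/\sigma)\sin^2(\pi t/\sigma)$ on $[0,\sigma]$. The information matrix $\mathcal I_0$ of this prior is $4\pi^2/\sigma^2$ times the identity. The $i$th term of (4) equals $v_i\mathbf E^{(i)}(\widehat h_i-1/v_i)^2$. Here, under $\mathbf E^{(i)}$, the density of $Y_i$ is multiplied by $\zeta_i$, so that $\zeta_i\sim\chi_3^2$, and the other coordinates are unchanged. This family is smooth in $t$, since $\sum_l\psi_j(l)<\infty$. Its information matrix satisfies $\mathcal I(t)\preceq\Gamma/2+\psi(i)\psi(i)^T$.

The van Trees inequality [18] states that, for a smooth function $h(t)$ and a fixed vector $z$,

$$\mathbf E(\widehat h-h(t))^2\ge\frac{(\mathbf E\,z^T\nabla h)^2}{z^T(\mathbf E\,\mathcal I(t)+\mathcal I_0)z},$$

where the expectations include the prior. Take $h=1/v_i$ and $z=\Gamma^{-1}\psi(i)$. Then $z^T\nabla h=-w(i)H_i/v_i^2$ and $|z|^2\le H_i/\lambda_{\min}(\Gamma)$. Uniformly in $i\ge\log n$, the prior mean of the $i$th term of (4) is thus at least

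$$\frac{1-o(1)}{w(i)}\cdot\frac{H_i^2}{H_i/2+H_i^2+Ckn^{-\varepsilon^2}H_i}=(2-o(1))\frac{H_i}{w(i)}.$$

Sum over $i$ and use (14) and (15). Letting $\varepsilon\to0$ and maximizing over $q$ proves the lower bound.

*Upper bound.* By (6), $v_i\ge3$ for $i\le K/2$ and $v_i\le3/2$ for $i\ge2K$. The exponential bounds for $\chi^2$ variables show that the event $\Omega=\{K/4\le\widehat K\le4K\}$ fails with probability at most $Ce^{-c\log^2n}$. The loss $n\|\widetilde\theta^{\,\varepsilon}-\widehat\theta(G)\|^2$ never exceeds $\sum_{i\le n^2}Y_i^2+\sum_{i>n^2}s(i)^2Y_i^2$, whose second moment is $O(n^6)$. Hence the complement of $\Omega$ contributes $o(1)$ to (4).

On $\Omega$, the sum (13) involves only indices with $\lambda^{-2}K\le\lambda^l\le\lambda^2K$, of which there are at most five. Moreover, $\omega_l(\widehat K)\le\omega_l(K)+\log4/\log\lambda$. The numbers $\omega_l(K)$ are nonrandom and sum to one. Convexity of the loss and Lemma 4 now give

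$$\sup_{G\in\mathcal G}n\Delta(\widetilde\theta^{\,\varepsilon},G)\le(\gamma(\alpha,\beta)+\eta(\varepsilon)+o(1))\log n,\tag{16}$$

where $\eta(\varepsilon)\to0$ as $\varepsilon\to0$.

Enumerate the classes with rational parameters. Choose $n_1<n_2<\cdots$ so that, for $\varepsilon=1/j$ and $n\ge n_j$, the term $o(1)$ in (16) is at most $1/j$ for the first $j$ classes. Put $\varepsilon_n=1/j$ for $n_j\le n<n_{j+1}$. Then $\widetilde\theta^{\,\varepsilon_n}$ attains the limit for all rational parameters. The general case follows from inclusion of the classes and continuity of $\gamma$. △

## 3. AUXILIARY RESULTS

The Green function of the strip $0<\operatorname{Re}y<1$, restricted to the real axis, is

$$g(y,y')=\log\left|\frac{\sin(\pi(y+y')/2)}{\sin(\pi(y-y')/2)}\right|=\log\left|\frac{z+z'}{z-z'}\right|,\qquad z=\tan\frac{\pi y}2,\quad z'=\tan\frac{\pi y'}2 .$$

It is positive, and it decreases as $y'$ moves away from $y$ in either direction.

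**Lemma 1.** *Let $0<a\le\ell\le\bar\ell<1$ and $N\ge1$. There are distinct nodes $y_1,\ldots,y_k\in(0,\ell]$, with $k\le CN$, such that*

$$0\le\sum_jy_j-NJ(a,\ell)\le1,\tag{17}$$

$$\sum_jg(y,y_j)\ge N\min(y,a)-C\sqrt N,\qquad0<y\le\ell,\tag{18}$$

$$\sum_{j\ne i}g(y_i,y_j)\le N\min(y_i,a),\qquad 1\le i\le k.\tag{19}$$

*Here $C$ depends only on $\bar\ell$. Moreover, $J(\ell,\ell)=\frac2{\pi^2}\log\sec\frac{\pi\ell}2$.*

**Proof.** We construct a measure with potential $\min(y,a)$ and take its quantiles. Put $A=\pi\ell/2$, and parametrize $[0,\ell]$ by $\tan(\pi y/2)=\tan A\sin\varphi$, $0\le\varphi\le\pi/2$. In this proof, sums over $m$ run over the positive odd integers. The expansion $\log|\cot(x/2)|=2\sum_m m^{-1}\cos mx$ gives

$$g=4\sum_m\frac{\sin m\varphi\,\sin m\varphi'}m.$$

Thus the operator $\mathcal A$ with kernel $g$ on $\mathcal L_2(0,\pi/2)$ multiplies $\sin m\varphi$ by $\pi/m$, and $\mathcal A^2$ has kernel $\pi^2\min(\varphi,\varphi')$.

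As a function of $\varphi$, $\min(y,a)$ is concave and nondecreasing, and it vanishes at zero. Hence it equals $\int\min(\varphi,\varphi')\,\nu(d\varphi')$ for a positive measure $\nu$ on $(0,\pi/2]$ of mass $(2/\pi)\tan A$. The function $\rho_a=\pi^{-2}\int g\,d\nu$ is positive and satisfies

$$\|\rho_a\|_2\le C,\qquad\mathcal A\rho_a=\min(y,a).$$

Let $\mu_a$ be the measure $\rho_a\,d\varphi$, regarded as a measure on $[0,\ell]$.

For $t=\tan(A/2)$ we have $y=\frac4\pi\sum_m m^{-1}t^m\sin m\varphi$. Consequently $\rho_\ell=\frac4{\pi^2}\sum_m t^m\sin m\varphi$, and

$$\mu_\ell([y,\ell])=\frac2{\pi^2}\operatorname{artanh}(\sin A\cos\varphi)=\frac2{\pi^2}\operatorname{arcosh}\frac{\cos(\pi y/2)}{\cos A}.$$

By the symmetry of $\mathcal A$,

$$\int y\,d\mu_a=\int\min(y,a)\,d\mu_\ell=J(a,\ell).$$

Parseval's identity gives $J(\ell,\ell)=\frac4{\pi^2}\sum_mt^{2m}/m=\frac2{\pi^2}\log\sec A$.

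Define the nodes by $N\mu_a([y_j,\ell])=j-1$ for $1\le j\le k=\lceil N\mu_a([0,\ell])\rceil$. They divide $(0,\ell]$ into cells of $N\mu_a$-mass one, except that the leftmost cell may have smaller mass. Comparing $y$ on each cell with its values at the endpoints gives (17).

For $j\ne i$, the number $g(y_i,y_j)$ is at most the integral of $Ng(y_i,\cdot)\,d\mu_a$ over the cell that adjoins $y_j$ on the side of $y_i$. These cells are distinct, which proves (19).

Finally, let $S$ be a cell containing $y$. The integral of $Ng(y,\cdot)\,d\mu_a$ over any other cell is at most $g(y,y_j)$, where $y_j$ is the endpoint of that cell nearest to $y$. These endpoints are distinct. The $\mathcal L_4(d\varphi)$-norm of $g(y,\cdot)$ is bounded uniformly in $y$, so

$$N\int_Sg\,d\mu_a\le N\mu_a(S)^{1/2}\|g\|_4\|\rho_a\|_2^{1/2}\le C\sqrt N.$$

This proves (18). △

**Lemma 2.** *Let $y_1,\ldots,y_k\in(0,1)$ be distinct, and let $\mathcal E$ be the span of the $\phi_{y_j}$. Let $P(x,x')$ be the kernel of the orthogonal projection $P$ onto $\mathcal E$, and put $\chi=1/w$. Then*

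$$\frac\pi{4r\sin\pi y}\le\operatorname{dist}^2(\phi_y,\mathcal E)\exp\Bigl\{2\sum_jg(y,y_j)\Bigr\}\le\frac\pi{2r\sin\pi y},\qquad y\notin\{y_j\},\tag{20}$$

$$\int\chi(x)P(x,x)\,dx=\sum_jy_j,\tag{21}$$

$$P(x,x)\le3r\sqrt k/x,\tag{22}$$

$$\iint(\chi(x)-\chi(x'))^2P(x,x')^2\,dx\,dx'\le3\sqrt k.\tag{23}$$

**Proof.** Substitute $t=(x/\varkappa)^r$. The scalar product of $\phi_y$ and $\phi_{y'}$ becomes $r^{-1}\int_0^\infty t^{y+y'-1}(1+t)^{-2}dt$. Replacing $(1+t)^2$ by $1+t^2$ multiplies every squared norm by a factor between 1 and 2. The new scalar product is

$$\frac\pi{2r\sin(\pi(y+y')/2)}=\frac{\pi}{2r}\,\frac{\sqrt{(1+z^2)(1+z'^2)}}{z+z'}.$$

A squared distance is a ratio of Gram determinants, so Cauchy's determinant formula gives (20).

Let $Df=r^{-1}(xf'+f/2)$. For $f\in\mathcal E$ we have $(xf^2)'=2rfDf$, and $xf^2$ vanishes at zero and at infinity. Hence $PD$ is skew-symmetric on $\mathcal E$. Direct differentiation gives

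$$(D+\chi)\phi_y=y\phi_y.$$

Thus $T=D+\chi$ maps $\mathcal E$ into itself and has eigenvalues $y_j$. Its symmetric part on $\mathcal E$ is $P\chi$. Taking traces gives (21).

For the Hilbert–Schmidt norm on $\mathcal E$ we obtain

$$\|T\|_{HS}^2=2\|P\chi\|_{HS}^2-\operatorname{tr}T^2\le2k.$$

Therefore $\|Df\|\le3\sqrt k\|f\|$ for $f\in\mathcal E$. Integrating $(xf^2)'$ from both ends gives $xf(x)^2\le r\|f\|\|Df\|$. Since $P(x,x)$ is the maximum of $f(x)^2$ over unit vectors $f\in\mathcal E$, this proves (22).

Let $f$ run over an orthonormal basis of $\mathcal E$, and let $P^\perp$ be the projection onto $\mathcal E^\perp$. Since $P^\perp\chi f=-P^\perp Df$, the left-hand side of (23) equals

$$2\sum_f\|P^\perp\chi f\|^2=-2\sum_f\langle\chi f,Df\rangle+2\sum_f\langle P\chi f,PDf\rangle .$$

The last sum is zero, because it pairs a symmetric operator with a skew-symmetric one. After integration by parts, the first term on the right becomes $r^{-1}\int x\chi'(x)P(x,x)\,dx$. By (22), this is at most $3\sqrt k\int\chi'\,dx=3\sqrt k$. △

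We use two facts about polynomials in independent standard Gaussian variables $z_i$. The first is hypercontractivity [19, Chapter 5]: if $U$ has degree at most two, then

$$(\mathbf E|U|^t)^{1/t}\le(t-1)(\mathbf EU^2)^{1/2},\qquad t\ge2.\tag{24}$$

The second is the following lemma.

**Lemma 3.** *Let $U_i$ be finitely many polynomials of degree at most four, where $U_i$ does not depend on $z_i$. Then*

$$\mathbf E\Bigl(\sum_i(z_i^2-1)U_i\Bigr)^2\le6\sum_i\mathbf EU_i^2 .$$

**Proof.** For polynomials $F_i$, the second-order Stein formula [20, Theorem 2.1 and (2.6)] gives

$$\mathbf E\Bigl(\sum_i(z_iF_i-\partial_iF_i)\Bigr)^2\le\sum_i\mathbf E\bigl(F_i^2+|\nabla F_i|^2\bigr).$$

Take $F_i=z_iU_i$. Its degree is at most five, so its Hermite expansion shows that $\mathbf E|\nabla F_i|^2\le5\mathbf EF_i^2=5\mathbf EU_i^2$. △

**Lemma 4.** *For fixed $\varepsilon$, uniformly in $G\in\mathcal G$ and $\lambda^{-2}K\le\varkappa\le\lambda^2K$,*

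$$n\Delta(\widehat\theta^\varkappa,G)\le(\gamma(\alpha,\beta)+\eta(\varepsilon)+o(1))\log n .$$

*Here $\eta(\varepsilon)$ depends only on $\varepsilon,\alpha,\beta$ and tends to zero as $\varepsilon\to0$.*

**Proof.** Constants may now depend on $\varepsilon$. The letter $L$ denotes quantities bounded by $C\lambda^C$; in particular, $L\sqrt{\log n}=o(\log n)$. By (6), $p-o(1)\le q\le\bar p+o(1)$. Hence the number of indices $m$ is bounded, the $\ell_m$ stay away from one, and each $P_m$ has rank $O(\log n)$.

*Step 1. Frequencies outside $I$.* The terms of (4) with $i\le\sqrt\varkappa$ sum to $\sum1/v_i\le\varkappa/K\le\lambda^2$. Those with $i>n^2$ sum to at most $\sum s(i)^2\le C$.

Let $\sqrt\varkappa<i\le\varkappa/\lambda^3$. On $\lceil i/4\rceil$ consecutive integers, the projection matrix onto polynomials of degree less than $d_n$ has trace at most $d_n$. One of its rows therefore has squared norm at most $4d_n/i$. Shifting this row so that its diagonal entry is at $i$ gives admissible weights. Hence $\sum_jc_{ij}^2\le4d_n/i$.

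The function $s$ is analytic and bounded by $Qn$ in the complex disk $|x-i|\le i/2$. Its Taylor polynomial of degree $d_n-1$ thus has error $O(n^{-2})$ for $|x-i|\le i/4$. Also, $v_j\le Cv_i$ in this range. Consequently $\rho_i=\widehat v_i/v_i-1$ satisfies $\mathbf E\rho_i^2\le Cd_n/i\le n^{-c}$.

By (24), $\mathbf P\{|\rho_i|>1/2\}$ decreases faster than any power of $n$. On this event, the $i$th loss in (4) is at most $Y_i^2$. Off this event, it is at most $4\zeta_i\rho_i^2/v_i$. By (24) and (6), these frequencies contribute at most

$$\sum_{i\le\varkappa/\lambda^3}\frac{Cd_n}{iv_i}+o(1)\le\frac{Cd_n\varkappa}{\lambda^3K}+o(1)=o(\log n).$$

*Step 2. Variance on $I$.* Put $f=s/w$ on $[1,\infty)$ and $f=0$ on $(0,1)$. Let $\bar f=\sum_{j\le n^2}f(j)\mathbf 1_j$. The slope bound gives $s(\varkappa)\le L$. Convexity of $\log s$ in $\log x$ then gives $s(x)\le L(\varkappa/x)^q$ for $1\le x\le\varkappa$. It follows that

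$$f(x)\le L\min(1,\varkappa/x),\qquad\|\bar f\|^2\le L\varkappa,\qquad v_j/w(j)\le L .$$

On $I$, both $v_i$ and $w(i)$ are at most $L$. For $i\ge\lambda^3\varkappa$, both lie in $[1,1+1/\lambda]$.

For $i\in I$, write $e_i^m=\widehat v_i^{\,m}-v_i=B_i^m+Z_i^m$, where

$$B_i^m=w(i)\bigl[\langle P_m\bar f-\bar f,\mathbf 1_i\rangle-H_{ii}^mf(i)\bigr],\qquad Z_i^m=w(i)\sum_{j\le n^2,\ j\ne i}H_{ij}^m\frac{v_j}{w(j)}(\zeta_j-1).$$

Norms of $e^m$, $B^m$, and $Z^m$ are taken in $\ell_2(I)$. Bessel's inequality and (22) give

$$\sum_j(H^m_{ij})^2\le H^m_{ii}\le\int_i^{i+1}P_m(x,x)\,dx\le\frac{C\sqrt{\log n}}i.\tag{25}$$

Since $\langle P_m\bar f,\mathbf 1_i\rangle^2\le H^m_{ii}\|\bar f\|^2$, we obtain

$$\max_{i\in I}\mathbf E(e_i^m)^2\le L\sqrt{\log n}.\tag{26}$$

Next,

$$\mathbf E\|Z^m\|^2\le2\sum_{i\in I}\sum_j\frac{w(i)^2v_j^2}{w(j)^2}(H_{ij}^m)^2 .$$

Split the pairs $(i,j)$ into three groups.

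- Pairs with $i,j\ge\lambda^3\varkappa$ contribute at most $(2+o(1))\int\chi(x)P_m(x,x)\,dx$, by (25).
- Pairs with at least one index in $(\varkappa/\lambda^3,\lambda^3\varkappa)$ contribute at most $L\sqrt{\log n}$, again by (25).
- For the remaining pairs, $i\ge\lambda^3\varkappa$ and $j\le\varkappa/\lambda^3$. The values of $\chi$ on the two cells differ by at least $1/2$, and $(H_{ij}^m)^2$ is at most the integral of $P_m(x,x')^2$ over their product. By (23), these pairs also contribute at most $L\sqrt{\log n}$.

In view of (21) and (17), for every $m$ we have

$$\mathbf E\|Z^m\|^2\le2NJ(a,\ell_m)+o(\log n).\tag{27}$$

*Step 3. Bias on $I$.* Let $m_0$ be the largest index with $p_{m_0}\le\min(p,q)$, and let $\mathcal E$ be the range of $P_{m_0}$. Put $u_0=q+1/2+2\varepsilon$. For $p\le u\le u_0$, the value of $y$ in (10) lies in $[\varepsilon/r,\ell_{m_0}]$, and $r\min(y,a)=r+1/2-\max(u,q)$. By (18) and (20),

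$$\operatorname{dist}(nx^{-u}/w,\mathcal E)\le n\varkappa^{1/2-u-r\min(y,a)+o(1)}=\varkappa^{-3\varepsilon+o(1)}\max(1,n\varkappa^{-u}).$$

On $(0,1)$, these functions are at most $\varkappa^{-3\varepsilon}x^{\varepsilon-1/2}$. For $u>u_0$ and $x\ge1$, we have $nx^{-u}/w\le\varkappa^{-2\varepsilon}\phi_{\varepsilon/r}$. Integrating with respect to $G$, with $u=2b+1$, gives

$$\operatorname{dist}(f,\mathcal E)\le\varkappa^{-2\varepsilon+o(1)}(Q+s(\varkappa))=o(1).$$

Moreover, $f\le L$, $|f'|\le L/x$ for $x\ge2$, and $\int_{n^2}^\infty f^2dx\le Q^2$. Hence $\|\bar f-f\|\le L$. Bessel's inequality and (25) now give $\|B^{m_0}\|^2\le L$. Put $R_m=\mathbf E\|e^m\|^2$. Then (27) yields

$$R_{m_0}\le2NJ(a,\ell_{m_0})+o(\log n).\tag{28}$$

*Step 4. Selection of $m$.* Define

$$U_m=2\sum_{i\in I}(\zeta_i-1)v_ie_i^m,\qquad V_m=\sum_{i\in I}(\zeta_i-1)(e_i^m)^2.$$

The variable $e_i^m$ does not depend on $Y_i$. By Lemma 3, (24), and (26), $\mathbf E(U_m^2+V_m^2)\le L\sqrt{\log n}\,R_m$. Since the number of indices is bounded, the Cauchy–Schwarz inequality gives

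$$\begin{aligned}\mathbf E(|U_{\widehat m}|+|V_{\widehat m}|)&\le\Bigl(2\sum_m\frac{\mathbf E(U_m^2+V_m^2)}{1+R_m}\Bigr)^{1/2}(1+\mathbf ER_{\widehat m})^{1/2}\\&\le L(\log n)^{1/4}(1+\mathbf ER_{\widehat m})^{1/2}.\end{aligned}\tag{29}$$

Up to a term independent of $m$, the cross-validation criterion equals $\|e^m\|^2-U_m$. Since $\mathbf EU_{m_0}=0$,

$$\mathbf E\|e^{\widehat m}\|^2\le R_{m_0}+\mathbf E|U_{\widehat m}|.$$

For every $m$ we also have $R_m\le2\|e^m\|^2+2\|Z^m\|^2+\mathbf E\|Z^m\|^2$. Together with (27)–(29), these inequalities give

$$\mathbf ER_{\widehat m}\le C\log n+L(\log n)^{1/4}(1+\mathbf ER_{\widehat m})^{1/2}.$$

Hence $\mathbf ER_{\widehat m}=O(\log n)$, and the right-hand side of (29) is $o(\log n)$.

Finally, $v_i\ge1$ implies $Y_i^2(1/\max(\widehat v_i,1)-1/v_i)^2\le\zeta_i(\widehat v_i-v_i)^2$. The contribution of $I$ to (4) is therefore at most

$$\mathbf E\bigl(\|e^{\widehat m}\|^2+V_{\widehat m}\bigr)\le R_{m_0}+o(\log n)\le\Bigl(\frac{2r}qJ(a,\ell_{m_0})+o(1)\Bigr)\log n .$$

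Here $r=q+3\varepsilon$, $a=(1+6\varepsilon)/(2r)$, and $p-\varepsilon-o(1)\le p_{m_0}\le p$. The lemma follows from (8) and the uniform continuity of $J$ on compact sets. △

*Remark 3.* Identity (21) explains the constant in (3). Take $r=2\beta+1$. A node corresponding to smoothness $b$ contributes

$$\frac{2y}{n}=\frac{1-4(b-\beta)}{(2\beta+1)n}$$

to the leading term of the regret, and (3) is the sum of these contributions over the nodes of Lemma 1. The contribution vanishes at $b=\beta+1/4$. The same gap of $1/4$ separates equivalence from singularity for sums of fractional Brownian motions [12].
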